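\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\sffamily On compositions of conically nonexpansive\\ operators in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
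Averaged and conically nonexpansive operators can be defined in any normed space,
but the sharp rules for composing them rely on an inner product. We determine what
these rules become in an arbitrary Banach space. We find exactly those parameters
$(\alpha_1,\alpha_2)$ for which all compositions are conically nonexpansive. The
Hilbert space condition $\alpha_1\alpha_2<1$ turns into the sufficient condition
$\min\{\alpha_1,\alpha_2\}\max\{\alpha_1,\alpha_2\}^K<1$, where the best exponent
$K$ is the asymmetry constant of the Bregman distance of the squared norm. The
Ogura--Yamada constant is valid at a single nontrivial pair of parameters only in
Hilbert spaces. Applications include exact constants in $L^p$, where the order of
the factors matters, and step sizes beyond $2/\beta$ for the forward-backward algorithm.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$X$ is a real Banach space with $\dim X\ge2$,}\ }
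\]
with norm $\norm{\cdot}$, unit sphere $S$, and dual pairing $\pair{\cdot}{\cdot}$.
Let $\alpha>0$. An operator $R\colon X\to X$ is \emph{$\alpha$-conically
nonexpansive}, or \emph{$\alpha$-conic} for short, if $R=(1-\alpha)\Id+\alpha N$
for a nonexpansive $N\colon X\to X$. It is \emph{$\alpha$-averaged} if in addition
$\alpha<1$, and \emph{conic} if it is $\alpha$-conic for some $\alpha$. The conic
operators are exactly those that become averaged after enough under-relaxation.
For $\alpha_1,\alpha_2>0$, set
\[
c(\alpha_1,\alpha_2)=\inf\{\alpha>0\mid R_2R_1\text{ is $\alpha$-conic whenever
each $R_i$ is $\alpha_i$-conic}\},
\]
where $\inf\varnothing=+\infty$. Giselsson and Moursi \cite[Theorem~4.2]{GM} and
Bartz, Dao and Phan \cite{BDP} proved that, in a Hilbert space,
\begin{equation}\label{e:H}
\alpha_1\alpha_2<1\quad\Rightarrow\quad
c(\alpha_1,\alpha_2)\le\alpha_H:=\frac{\alpha_1+\alpha_2-2\alpha_1\alpha_2}{1-\alpha_1\alpha_2}.
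\end{equation}
In particular, one of the two factors need not be nonexpansive. For averaged
factors, \eqref{e:H} is due to Ogura and Yamada \cite{OY} (see also \cite{CY}), and
its tightness to Huang, Ryu and Yin \cite{HRY}. Recent refinements such as
\cite{LSW} also concern Hilbert spaces. In a general space one has the classical
estimate obtained by expanding the composition,
\begin{equation}\label{e:B}
\alpha_1,\alpha_2\in\left]0,1\right[\quad\Rightarrow\quad
c(\alpha_1,\alpha_2)\le\alpha_B:=\alpha_1+\alpha_2-\alpha_1\alpha_2;
\end{equation}
see \cite{BaLy,BaSe} for uses of products of linear averaged operators in Banach
spaces. No inner product appears in the statement \eqref{e:H}, which suggests a question.
\begin{quote}\itshape
In which Banach spaces can an $\alpha$-conic operator with $\alpha>1$ be composed
with a sufficiently averaged one and stay conic, and what replaces $\alpha_1\alpha_2<1$?
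\end{quote}

Set $\varphi=\frac12\norm{\cdot}^2$ and let $j=\partial\varphi$ be the duality
mapping. Let $K=K(X)\in[1,+\infty]$ be the least constant such that
\begin{equation}\label{e:K}
1-\pair{u}{v^*}\le K\big(1-\pair{v}{u^*}\big)
\qquad(u,v\in S,\ u^*\in ju,\ v^*\in jv),
\end{equation}
with $K=+\infty$ if no finite constant works. In a Hilbert space, $K=1$.

Our main results are Theorems~\ref{t:exact}--\ref{t:rigid}. When
$\max\{\alpha_1,\alpha_2\}>1$, all compositions are conic if and only if
$\alpha_2\Delta(\alpha_1)<\alpha_1$, where $\Delta$ is a doubling function of the
norm (Definition~\ref{d:profile}). For $k>0$, the condition
\begin{equation}\label{e:power}
\min\{\alpha_1,\alpha_2\}\,\max\{\alpha_1,\alpha_2\}^{k}<1
\end{equation}
is sufficient if and only if $k\ge K$. We give an explicit bound for $c$ that
reduces to \eqref{e:H} when $K=1$. Banach spaces then fall into three classes,
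and any one pair $(\alpha_1,\alpha_2)\in\left]0,1\right[^2$ tells them apart:
\begin{center}
\begin{tabular}{lll}
\hline
Space & Two averaged factors & A factor with parameter $>1$\\
\hline
Hilbert & $c=\alpha_H$ & allowed iff $\alpha_1\alpha_2<1$\\
$1<K<+\infty$ & $\alpha_H<c<\alpha_B$ & allowed in a strictly smaller range\\
$K=+\infty$ & $c=\alpha_B$ & never allowed\\
\hline
\end{tabular}
\end{center}
Spaces with $K<+\infty$ are uniformly convex and uniformly smooth, but the converse
fails even in the plane. They include all $\theta$-Hilbertian spaces. In $L^p$ we
reduce the computation of $c$ to an inequality in one real variable.

For the forward-backward operator with a $\frac1\beta$-cocoercive forward term,
\eqref{e:H} yields the step size range $\gamma<4/\beta$; see
\cite[Section~8.2]{GM} and the references there. We obtain the range
$\gamma<2(1+1/K)/\beta$, whose endpoint is optimal in $L^p$.

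The number $1/K$ is the symmetry coefficient of $\varphi$ in the sense of Bauschke,
Bolte and Teboulle \cite{BBT}, who used it to select step sizes in a Bregman
gradient method. Symmetry of Bregman distances of powers of norms is studied in
\cite{Kin,NG}. An additive variant of \eqref{e:K} is the skewness of Fitzpatrick and
Reznick \cite{FR}, and it is known that $K=1$ only in Hilbert spaces. To our
knowledge, these quantities have not been related to the composition rules
\eqref{e:H} and \eqref{e:B} before.

\subsection*{Organization and notation}
Section~\ref{s:aux} develops the geometric tools, and Section~\ref{s:comp} proves
the composition theorems. Section~\ref{s:special} treats several factors and
particular spaces. Section~\ref{s:FB} concerns the forward-backward algorithm.
Three proofs are deferred to the appendices. We write $t_+=\max\{t,0\}$.

\section{Facts and auxiliary results}\label{s:aux}

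An operator $R$ is $\alpha$-conic if and only if $(\alpha-1)\Id+R$ is
$\alpha$-Lipschitz. This property persists when $\alpha$ increases and passes to
positive limits in $\alpha$. Moreover $c(\alpha_1,\alpha_2)\ge\alpha_2$, as one sees
from $R_1=\Id$ and $R_2=(1-2\alpha_2)\Id$. Hence the infimum defining $c$ is
attained when it is finite.

\begin{fact}[Reich \cite{Reich}]\label{f:Reich}
Let $X$ be uniformly convex with a Fr\'echet differentiable norm, and let
$T\colon X\to X$ be averaged with a fixed point. Then every orbit of $T$ converges
weakly to a fixed point.
\end{fact}

\begin{definition}\label{d:profile}
Let $u,v\in S$ and let $u^*\in ju$. The associated \emph{profile} is
\[
\rho\colon\RR\to\RR\colon t\mapsto\norm{u+t(v-u)}-\pair{u+t(v-u)}{u^*}.
\]
For $t>0$, let $\Delta(t)$ be the least constant such that
$\rho(t)\le\Delta(t)\rho(1)$ for all profiles, with $\Delta(t)=+\infty$ if no finite
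constant works.
\end{definition}

A profile is convex and nonnegative, $\rho(0)=0$, $\rho(1)=1-\pair{v}{u^*}\le2$, and
\begin{equation}\label{e:chord}
\norm{u+t(v-u)}=1-t\rho(1)+\rho(t).
\end{equation}
When $K<+\infty$ we use the increasing bijection of $\left]0,+\infty\right[$ given by
\[
\omega(t)=\max\{t^K,t^{1/K}\}.
\]
The differential inequality in the next proof is a familiar device in the study of
convex functions with the engulfing property; compare \cite{FM}.

\begin{lemma}\label{l:growth}
Suppose that $K<+\infty$. Then $X$ is uniformly convex and uniformly smooth, so $j$
is single-valued. Set $D(y,x)=\varphi(y)-\varphi(x)-\pair{y-x}{jx}$, let $x,h\in X$,
and set $g(t)=D(x+th,x)$. Then:
\begin{enumerate}
\item $D(x,y)\le KD(y,x)$ for all $y\in X$.
\item $g(t)\le t\,\omega(t)g(1)$ for all $t>0$.
\item $g(-t)\le g(K^2t)$ for all $t>0$.
\item $g(t)\le K^2|t|\,\omega(K^2|t|)g(1)$ for all $t\ne0$.
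\end{enumerate}
\end{lemma}
\begin{proof}
For the moment, let $j$ stand for an arbitrary selection of the duality mapping. We have
\begin{equation}\label{e:D}
D(y,x)=\tfrac12(\norm{x}-\norm{y})^2+\big(\norm{x}\norm{y}-\pair{y}{jx}\big),
\end{equation}
so (i) follows from \eqref{e:K}. If the convex function $g$ is differentiable at
$t>0$ and $y=x+th$, then $tg'(t)=\pair{y-x}{jy-jx}=D(y,x)+D(x,y)$. By (i),
\begin{equation}\label{e:ode}
(1+1/K)g(t)\le tg'(t)\le(1+K)g(t).
\end{equation}
Thus $g(t)/t^{1+1/K}$ is nondecreasing and $g(t)/t^{1+K}$ is nonincreasing, which is (ii).

For $x,h\in S$ we have $g(1)\le3$. Since $\norm{\cdot}\le\varphi+\frac12$, (ii)
gives $\norm{x+th}+\norm{x-th}\le2+6t^{1+1/K}$ for $0<t\le1$. So $X$ is uniformly
smooth. Next let $\norm{x}\le1$ and $0<\norm{h}\le4$. By \eqref{e:D},
$g(4/\norm{h})\ge2$, so (ii) gives $D(x+h,x)\ge2(\norm{h}/4)^{1+K}$. For $u,v\in S$
and $x=\frac12(u+v)$ it follows that
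\[
1-\norm{x}^2=D(u,x)+D(v,x)\ge4(\norm{u-v}/8)^{1+K}.
\]
So $X$ is uniformly convex.

(iii): We may assume $h\ne0$. Then $g$ is differentiable, strictly convex and
coercive, with minimum $g(0)=0$. Choose $s>0$ with $g(s)=g(-t)=:G>0$. Applied to
the points $x+sh$ and $x-th$, (i) gives $|g'(-t)|\le Kg'(s)$. Using \eqref{e:ode}
for $-h$ and for $h$, we obtain
\[
(1+1/K)G/t\le|g'(-t)|\le Kg'(s)\le K(1+K)G/s.
\]
Hence $s\le K^2t$, and $g(-t)=g(s)\le g(K^2t)$.
(iv): We have $g(t)\le g(K^2|t|)$ for either sign of $t$; now use (ii).
\end{proof}

For $(x,h)=(u,v-u)$, formulas \eqref{e:chord} and \eqref{e:D} relate $g$ to the profile:
\begin{equation}\label{e:grho}
g(t)=\rho(t)+\tfrac12\big(\rho(t)-t\rho(1)\big)^2,
\qquad\text{so that}\quad\rho\le g\quad\text{and}\quad\rho(1)=g(1).
\end{equation}

\begin{lemma}\label{l:converse}
If $t>1$ and $\Delta(t)<+\infty$, then $K\le\frac{\Delta(t)-t}{t-1}$.
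If $0<t<1$ and $\Delta(t)<t$, then $K\le\frac{1-t}{t-\Delta(t)}$.
\end{lemma}
\begin{proof}
With the notation of \eqref{e:K}, set $\delta=1-\pair{v}{u^*}$ and
$\delta'=1-\pair{u}{v^*}$. Then $\rho(1)=\delta$ and
$\delta+\delta'=\pair{v-u}{v^*-u^*}\in\partial\rho(1)$. Therefore
$\Delta(t)\delta\ge\rho(t)\ge t\delta+(t-1)\delta'$. For $t>1$ this bounds $\delta'$
by the stated multiple of $\delta$. For $t<1$ it bounds $\delta$ by the stated
multiple of $\delta'$, and we interchange $u$ and $v$.
\end{proof}

The next lemma is the source of rigidity. Its two parts come from the second and
third order terms of profiles along short chords.

\begin{lemma}\label{l:moments}
Let $I$ be a finite set, let $w_i>0$ and $t_i\in\RR\smallsetminus\{0\}$ for
$i\in I$, and let $W\in\RR$. Suppose that $\sum_iw_i\rho(t_i)\le W\rho(1)$ for every
profile. Then:
\begin{enumerate}
\item $W\ge\sum_iw_it_i^2$.
\item If $X$ is smooth, $W=\sum_iw_it_i^2$, and $\sum_iw_it_i^2(t_i-1)\ne0$, then
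$X$ is a Hilbert space.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{a:moments}.
\end{proof}

\begin{corollary}\label{c:Delta}
Let $t>0$. Then $\Delta(t)\ge t^2$, and $\Delta(t)\le t\,\omega(t)$ if $K<+\infty$.
If $t\ne1$, then $\Delta(t)=t^2$ if and only if $X$ is a Hilbert space.
\end{corollary}
\begin{proof}
The lower bound is Lemma~\ref{l:moments}(i). The upper bound follows from
\eqref{e:grho} and Lemma~\ref{l:growth}(ii), and the two agree when $K=1$. If
$\Delta(t)=t^2$ with $t\ne1$, then $K<+\infty$ by Lemma~\ref{l:converse}. So $X$ is
smooth and Lemma~\ref{l:moments}(ii) applies.
\end{proof}

\begin{lemma}\label{l:glue}
Let $(L_n)$ be nonexpansive linear operators on $X$ of rank at most one, and let
$(p_n)$ be points at mutual distance at least $2$. Then there is a nonexpansive
$N\colon X\to X$ with $N(p_n+h)=L_nh$ for all $n$ and all $\norm{h}\le\frac12$.
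\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{a:glue}.
\end{proof}

\section{Compositions}\label{s:comp}

In this section,
\[
\boxed{\ \alpha_i>0\ \text{ and }\ R_i=(1-\alpha_i)\Id+\alpha_iN_i,\
\text{ with $N_i$ nonexpansive},\ i\in\{1,2\}.\ }
\]

\begin{proposition}\label{p:reduce}
Let $\alpha>\alpha_2$ and set $s=\alpha_1(1-\alpha_2)/(\alpha-\alpha_2)$. These
statements are equivalent:
\begin{enumerate}
\item $c(\alpha_1,\alpha_2)\le\alpha$.
\item $R_2R_1$ is $\alpha$-conic whenever $N_1$ and $N_2$ are linear of rank one.
\item Every profile satisfies
\begin{equation}\label{e:key}
(\alpha-\alpha_2)\rho(s)+\alpha_2\rho(\alpha_1)\le\alpha_1\rho(1).
\end{equation}
\end{enumerate}
Moreover, if $c(\alpha_1,\alpha_2)=+\infty$, then there is a single pair $(R_1,R_2)$
for which $R_2R_1$ is not conic.
\end{proposition}
\begin{proof}
Set
\[
\Phi(u,v)=(\alpha-\alpha_2)\norm{u+s(v-u)}+\alpha_2\norm{u+\alpha_1(v-u)}.
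\]
Since $(\alpha-\alpha_2)s+\alpha_1\alpha_2=\alpha_1$, \eqref{e:chord} shows that
(iii) says $\Phi\le\alpha$ on $S\times S$. By homogeneity and convexity in $v$, this
is equivalent to $\Phi(u,v)\le\alpha\norm{u}$ whenever $\norm{v}\le\norm{u}$.

(iii)$\Rightarrow$(i): Let $x,y\in X$. Set $u=x-y$, $v=N_1x-N_1y$, and
$w=R_1x-R_1y=u+\alpha_1(v-u)$. Then
\begin{equation}\label{e:incr}
(\alpha-1)u+R_2R_1x-R_2R_1y=(\alpha-\alpha_2)\big(u+s(v-u)\big)+\alpha_2(N_2R_1x-N_2R_1y).
\end{equation}
As $\norm{N_2R_1x-N_2R_1y}\le\norm{w}$, this vector has norm at most
$\Phi(u,v)\le\alpha\norm{u}$.

(i)$\Rightarrow$(ii) is trivial. (ii)$\Rightarrow$(iii): Let $u,v\in S$, let
$u^*\in ju$, and set $w=u+\alpha_1(v-u)$. Choose $w^*$ of norm one with
$\pair{w}{w^*}=\norm{w}$, and $z\in S$ such that $u+s(v-u)$ is a nonnegative multiple
of $z$. For $N_1=\pair{\cdot}{u^*}v$, $N_2=\pair{\cdot}{w^*}z$ and $(x,y)=(u,0)$, the
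vector \eqref{e:incr} has norm exactly $\Phi(u,v)$.

Finally, suppose that $c(\alpha_1,\alpha_2)=+\infty$. If $\alpha_1=1$, then
$\alpha_2>1$, and $N_1=N_2=-\Id$ gives $R_2R_1=(2\alpha_2-1)\Id$, which is not conic.
Let $\alpha_1\ne1$. For each integer $n>\alpha_2$ there are rank one operators
$N_{1,n},N_{2,n}$ whose associated composition $R_{2,n}R_{1,n}$ is not $n$-conic. Take
$p\in X$ with $\min\{1,|1-\alpha_1|\}\norm{p}\ge2$. Using Lemma~\ref{l:glue}, build
$N_1$ from the $N_{1,n}$ at the points $np$, and $N_2$ from the $N_{2,n}$ at the points
$(1-\alpha_1)np$. Then $R_2R_1(np+h)-R_2R_1(np)=R_{2,n}R_{1,n}h$ for small $h$, so
$R_2R_1$ is not $n$-conic for any $n$.
\end{proof}

If $\max\{\alpha_1,\alpha_2\}\le1$, then $R_2R_1$ is nonexpansive and hence conic.
The next theorem settles all other cases.

\begin{theorem}[the exact range]\label{t:exact}
Suppose that $\max\{\alpha_1,\alpha_2\}>1$. Then
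\[
\text{every composition $R_2R_1$ is conic}
\ \Leftrightarrow\ c(\alpha_1,\alpha_2)<+\infty
\ \Leftrightarrow\ \alpha_2\Delta(\alpha_1)<\alpha_1,
\]
and these conditions imply $K<+\infty$.
\end{theorem}
\begin{proof}
The first equivalence is contained in Proposition~\ref{p:reduce}. We claim that
\begin{equation}\label{e:weak}
\alpha_2\Delta(\alpha_1)\le\alpha_1\quad\Rightarrow\quad
\alpha_1\ne1,\ \ \alpha_2\ne1,\ \ K<+\infty.
\end{equation}
Indeed, Corollary~\ref{c:Delta} gives $\alpha_1\alpha_2\le1$. So either
$\alpha_2<1<\alpha_1$ and $\Delta(\alpha_1)<+\infty$, or $\alpha_1<1<\alpha_2$ and
$\Delta(\alpha_1)<\alpha_1$. Lemma~\ref{l:converse} applies in both cases.

Suppose that $\alpha_2\Delta(\alpha_1)<\alpha_1$. By \eqref{e:weak}, \eqref{e:grho} and
Lemma~\ref{l:growth}(iv), with $s$ as in Proposition~\ref{p:reduce},
\[
(\alpha-\alpha_2)\rho(s)\le\alpha_1|1-\alpha_2|K^2\omega(K^2|s|)\rho(1).
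\]
As $\alpha\to+\infty$ we have $s\to0$. Hence, for large $\alpha$, \eqref{e:key} holds
for all profiles.

Conversely, suppose that \eqref{e:key} holds for some $\alpha>\alpha_2$ and all
profiles. Then $\alpha_2\Delta(\alpha_1)\le\alpha_1$, so \eqref{e:weak} applies and
$s\ne0$. Assume for a contradiction that $\alpha_2\Delta(\alpha_1)=\alpha_1$. Choose
profiles $\rho_n$, associated with $(u_n,v_n,u_n^*)$, such that $\delta_n=\rho_n(1)>0$
and $\rho_n(\alpha_1)/\delta_n\to\Delta(\alpha_1)$. By \eqref{e:key},
$\rho_n(s)/\delta_n\to0$. Lemma~\ref{l:growth}(iv), applied with
$(x,h,t)=(u_n,s(v_n-u_n),1/s)$, and \eqref{e:grho} provide $\eta>0$, independent of
$n$, such that
\[
\eta\le\frac{\rho_n(s)}{\delta_n}+\frac{\delta_n}{2}\Big(\frac{\rho_n(s)}{\delta_n}-s\Big)^2.
\]
Consequently $\liminf\norm{u_n-v_n}\ge\liminf\delta_n>0$.

The bounded sequence $z_n=u_n+s(v_n-u_n)$ satisfies
$\norm{z_n}-\pair{z_n}{u_n^*}=\rho_n(s)\to0$. By uniform convexity,
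$z_n-\norm{z_n}u_n\to0$. Since $s\ne0$, the distance from $v_n$ to $\RR u_n$ tends to
$0$. The unit vectors $v_n$ stay away from $u_n$, so $u_n+v_n\to0$. It follows that
$\rho_n(t)\to|1-2t|-(1-2t)=2(2t-1)_+$ for every $t$. As $\alpha_1\ne1$, we get
$\Delta(\alpha_1)=(2\alpha_1-1)_+<\alpha_1^2$, contrary to Corollary~\ref{c:Delta}.
\end{proof}

\begin{theorem}[an explicit constant and the best exponent]\label{t:explicit}\
\begin{enumerate}
\item Suppose that $K<+\infty$, that $\alpha_2\ne1$, and that
$\alpha_2\omega(\alpha_1)<1$. Set $\sigma=1$ if $\alpha_2<1$, and $\sigma=K^2$ if
$\alpha_2>1$. Then
\begin{equation}\label{e:explicit}
c(\alpha_1,\alpha_2)\le\alpha_2+\frac{\sigma\alpha_1|1-\alpha_2|}{\tau},
\quad\text{where}\quad
\tau=\omega^{-1}\Big(\frac{1-\alpha_2\omega(\alpha_1)}{\sigma|1-\alpha_2|}\Big).
\end{equation}
For $K=1$ this bound is $\alpha_2+\alpha_1(1-\alpha_2)^2/(1-\alpha_1\alpha_2)=\alpha_H$.
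\item Let $k\in\left]0,+\infty\right[$. Then $c$ is finite at every pair satisfying
\eqref{e:power} if and only if $k\ge K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $\alpha$ be the bound in \eqref{e:explicit}. In Proposition~\ref{p:reduce} we
then have $s=\tau$ if $\alpha_2<1$, and $s=-\tau/K^2$ if $\alpha_2>1$. In both cases
\eqref{e:grho} and Lemma~\ref{l:growth} give
$\rho(s)\le g(\tau)\le\tau\omega(\tau)\rho(1)$. Hence
\[
(\alpha-\alpha_2)\rho(s)\le\alpha_1\big(1-\alpha_2\omega(\alpha_1)\big)\rho(1).
\]
Adding $\alpha_2\rho(\alpha_1)\le\alpha_1\alpha_2\omega(\alpha_1)\rho(1)$ yields \eqref{e:key}.

(ii): Let $k\ge K$ and assume \eqref{e:power}. We may suppose that
$\max\{\alpha_1,\alpha_2\}>1$. If $\alpha_1>1$, then
$\alpha_2\omega(\alpha_1)=\alpha_2\alpha_1^K<1$. If $\alpha_2>1$, then
$\alpha_2\omega(\alpha_1)=(\alpha_1\alpha_2^K)^{1/K}<1$. So (i) applies. Conversely,
suppose that \eqref{e:power} is sufficient, and let $t>1$. Theorem~\ref{t:exact} with
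$\alpha_1=t$ and $\alpha_2\uparrow t^{-k}$ gives $\Delta(t)\le t^{1+k}$. By
Lemma~\ref{l:converse}, $K\le(t^{1+k}-t)/(t-1)$, which tends to $k$ as $t\downarrow1$.
\end{proof}

\begin{theorem}[spaces with a composition rule]\label{t:dich}
These statements are equivalent:
\begin{enumerate}
\item $K<+\infty$.
\item For every $\alpha>1$ there is $\varepsilon>0$ such that $c(\alpha,\varepsilon)$
and $c(\varepsilon,\alpha)$ are finite.
\item $c(\alpha_1,\alpha_2)<+\infty$ for some pair with $\max\{\alpha_1,\alpha_2\}>1$.
\item $c(\alpha_1,\alpha_2)<\alpha_B$ for every pair in $\left]0,1\right[^2$.
\item $c(\alpha_1,\alpha_2)<\alpha_B$ for some pair in $\left]0,1\right[^2$.
\end{enumerate}
Each of them implies that $X$ is uniformly convex and uniformly smooth.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(i): Use
Theorems~\ref{t:explicit}(ii) and \ref{t:exact}.
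(i)$\Rightarrow$(iv)$\Rightarrow$(v): Here $\sigma=1$ and $\omega(\alpha_1)<1$, so
$\tau>1$ in \eqref{e:explicit}.
(v)$\Rightarrow$(i): Take $\alpha$ with $c(\alpha_1,\alpha_2)<\alpha<\alpha_B$. Then
\eqref{e:key} holds with $s>1$. So $\Delta(s)<+\infty$ and Lemma~\ref{l:converse}
applies. The last assertion is part of Lemma~\ref{l:growth}.
\end{proof}

\begin{theorem}[rigidity of the Hilbert space rule]\label{t:rigid}
Let $\alpha_1\ne1$.
\begin{enumerate}
\item Suppose that $\alpha_2\ne1$ and $\alpha_1\alpha_2<1$. Then
$c(\alpha_1,\alpha_2)\ge\alpha_H$, with equality if and only if $X$ is a Hilbert space.
\item $c(\alpha_1,\alpha_2)<+\infty$ for all $\alpha_2<1/\alpha_1$ if and only if $X$
is a Hilbert space.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $\alpha>\alpha_2$ with $c(\alpha_1,\alpha_2)\le\alpha$. By \eqref{e:key} and
Lemma~\ref{l:moments}(i),
\begin{equation}\label{e:second}
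(\alpha-\alpha_2)s^2+\alpha_2\alpha_1^2\le\alpha_1.
\end{equation}
Since $(\alpha-\alpha_2)s^2=\alpha_1^2(1-\alpha_2)^2/(\alpha-\alpha_2)$, this says
$\alpha\ge\alpha_H$. Thus $c\ge\alpha_H$, with equality in Hilbert spaces by \eqref{e:H}.

Now suppose that $c(\alpha_1,\alpha_2)=\alpha_H$. Either
$\max\{\alpha_1,\alpha_2\}>1$, or both parameters are below $1$ and
$\alpha_H<\alpha_B$. So $X$ is smooth by Theorem~\ref{t:dich}. Take $\alpha=\alpha_H$.
Then \eqref{e:key} holds with $s=(1-\alpha_1\alpha_2)/(1-\alpha_2)\neq0$, there is
equality in \eqref{e:second}, and
\[
(\alpha-\alpha_2)s^2(s-1)+\alpha_2\alpha_1^2(\alpha_1-1)
=\frac{\alpha_1\alpha_2(1-\alpha_1)^2}{1-\alpha_2}\ne0.
\]
By Lemma~\ref{l:moments}(ii), $X$ is a Hilbert space.

(ii): If $c$ is finite on this range, Theorem~\ref{t:exact} with
$\alpha_2\uparrow1/\alpha_1$ gives $\Delta(\alpha_1)\le\alpha_1^2$, and
Corollary~\ref{c:Delta} applies. The converse is \eqref{e:H}.
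\end{proof}

For instance, $\frac23\le c(\frac12,\frac12)\le\frac34$ in every space. The lower
bound is attained exactly by Hilbert spaces, and the upper bound exactly when $K=+\infty$.

\section{Applications to special cases}\label{s:special}

We begin with a counterpart of \cite[Theorem~4.7]{GM}.

\begin{corollary}[several scaled factors]
Suppose that $K<+\infty$ and let $\alpha>1$. Then there is $\varepsilon>0$, depending
only on $K$ and $\alpha$, with the following property. Let $\lambda_i\ne0$ and let
$\lambda_i^{-1}R_i$ be $\alpha_i$-conic for $1\le i\le m$. If $\alpha_r\le\alpha$ and
$\sum_{i\ne r}\alpha_i\le\varepsilon$ for some $r$, then
$(\lambda_1\cdots\lambda_m)^{-1}R_m\cdots R_1$ is conic.
\end{corollary}
\begin{proof}
Conjugation by a nonzero multiple of $\Id$ preserves $\alpha_i$-conic operators, so we
may assume that all $\lambda_i=1$. Set $\varepsilon_0=\frac12\alpha^{-K}$, let
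$\bar\alpha>\alpha$ be the bound \eqref{e:explicit} for the pair
$(\varepsilon_0,\alpha)$, and set $\varepsilon=\frac12\bar\alpha^{-K}<\varepsilon_0$.
By \eqref{e:B}, the products on either side of $R_r$ are $\varepsilon$-averaged. Thus
$R_r\cdots R_1$ is $\bar\alpha$-conic, and Theorem~\ref{t:explicit}(ii) applies to the
pair $(\bar\alpha,\varepsilon)$.
\end{proof}

The next two examples show what can go wrong.

\begin{example}[no relaxation converges]
On $\RR^2$ with the maximum norm, set $N_1(x_1,x_2)=(x_1,x_1)$ and
$N_2(x_1,x_2)=(x_2,-x_2)$. Let $\alpha_1>1$ and $\alpha_2>0$. Then
\[
\det(\Id-R_2R_1)=-2\alpha_2^2(\alpha_1-1)<0,
\]
so $R_2R_1$ has a real eigenvalue greater than $1$. Hence
$(1-\lambda)\Id+\lambda R_2R_1$ has unbounded orbits for every $\lambda>0$.
\end{example}

\begin{example}[uniform convexity and smoothness do not suffice]
Let $1<p<+\infty$ with $p\ne2$. Give $\RR^2$ the Day--James norm, which equals
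$\norm{x}_2$ if $x_1x_2\ge0$ and $\norm{x}_p$ otherwise. It is uniformly convex and
uniformly smooth, and it tends to the Euclidean norm as $p\to2$. For $x=(1,0)$ and
$h=(0,1)$ we have $g(t)=t^2/2$ and $g(-t)\sim t^p/p$ as $t\downarrow0$. Thus
Lemma~\ref{l:growth}(iii) fails for $h$ or for $-h$, and $K=+\infty$.
\end{example}

For $1<p<+\infty$ and real $x,y,h$, set
\[
b(y,x)=|y|^p-|x|^p-p|x|^{p-1}\operatorname{sgn}(x)(y-x),\qquad d(h)=b(1+h,1).
\]
The scalar ratio in (iii) below is the reciprocal of the symmetry coefficient of
$|\cdot|^p$, for which we refer to \cite{BBT,Kin,NG}.

\begin{theorem}[$L^p$ spaces]\label{t:Lp}
Let $1<p<+\infty$ and let $X=L^p(\nu)$. Then:
\begin{enumerate}
\item For $\alpha$ and $s$ as in Proposition~\ref{p:reduce},
$c(\alpha_1,\alpha_2)\le\alpha$ if and only if
\[
(\forall h\in\RR)\quad(\alpha-\alpha_2)d(sh)+\alpha_2d(\alpha_1h)\le\alpha_1d(h).
\]
\item $\Delta(t)=\sup_{h\ne0}d(th)/d(h)$ for all $t>0$.
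\item $K=\sup_{h\ne0}b(1,1+h)/b(1+h,1)<+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $u\in S$ we have $ju=|u|^{p-1}\operatorname{sgn}u$. With $y=u+t(v-u)$, this gives
\begin{equation}\label{e:Lp}
p\rho(t)=\int b(y,u)\,d\nu-d(\norm{y}-1)\le\int b(y,u)\,d\nu,
\end{equation}
with equality at $t=1$. Let $w_i>0$ and suppose that $\sum_iw_id(t_ih)\le Wd(h)$ for
all $h$. By homogeneity and continuity, $\sum_iw_ib(x+t_ih,x)\le Wb(x+h,x)$ for all
real $x,h$. Integrating and using \eqref{e:Lp}, we obtain
$\sum_iw_i\rho(t_i)\le W\rho(1)$ for every profile.

Conversely, fix $h$. In a copy of $\ell_p^2$ inside $X$ take, for small $\varepsilon>0$,
\[
u=\big((1-\varepsilon^p)^{1/p},\varepsilon\big),\qquad
v=\big((1-\varepsilon^p|1+h|^p)^{1/p},\varepsilon(1+h)\big).
\]
The first coordinates and $\norm{y}$ are all $1+O(\varepsilon^p)$. Hence \eqref{e:Lp},
and the same identity with $u$ and $v$ interchanged, give
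\begin{equation}\label{e:eps}
p\rho(t)=\varepsilon^pd(th)+O(\varepsilon^{2p}),\qquad
p\big(1-\pair{u}{jv}\big)=\varepsilon^pb(1,1+h)+O(\varepsilon^{2p}).
\end{equation}
So the inequality for profiles implies the scalar one. This proves (i) and (ii).
In (iii), ``$\le$'' follows from \eqref{e:Lp} at $t=1$ and ``$\ge$'' from
\eqref{e:eps}. The ratio is bounded because it tends to $1$ as $h\to0$ and to $p-1$ as
$|h|\to+\infty$.
\end{proof}

\begin{example}[the order of the factors matters]\label{x:L4}
Let $X=L^4(\nu)$. Then $d(h)=h^2(6+4h+h^2)$ and $b(1,1+h)=h^2(6+8h+3h^2)$. Maximizing
ratios of quadratics gives $K=2+\sqrt3$ and
\[
\Delta(t)=\tfrac12t^2\Big(q(t)+\sqrt{q(t)^2-4t^2}\Big),\qquad q(t)=3t^2-4t+3.
\]
By Theorem~\ref{t:exact}, $c(2,\alpha_2)<+\infty$ if and only if
$\alpha_2<1/(7+\sqrt{33})\approx0.078$; the Hilbert space threshold is $\frac12$. On
the other hand, $2\Delta(\frac15)\le\frac{2}{25}q(\frac15)<\frac15$. Thus
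\[
c(\tfrac15,2)<+\infty=c(2,\tfrac15).
\]
Taking adjoints in Proposition~\ref{p:reduce}(ii) shows that passing from a reflexive
space to its dual interchanges the arguments of $c$. So in $L^{4/3}$ the opposite
order is the admissible one.
\end{example}

Let $0<\theta<1$. Following Pisier \cite{Pisier}, call $X$ \emph{$\theta$-Hilbertian}
if it is a complex interpolation space $[Y,H]_\theta$ with $H$ a Hilbert space. We
regard it as a real space. The classes so defined contain the complex $L^p$ spaces and
the Schatten classes $S_p$ for $1<p<+\infty$. By \cite{Pisier}, they also contain the
superreflexive Banach function lattices, after complexification and an equivalent renorming.

\begin{proposition}\label{p:theta}
Let $X$ be a subspace of a quotient of a $\theta$-Hilbertian space. Then
$K\le\cot^2(\pi\theta/4)$. In particular, \eqref{e:power} with $k=\cot^2(\pi\theta/4)$
guarantees that $R_2R_1$ is conic.
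\end{proposition}
\begin{proof}
The bound on $K$ is proved in Appendix~\ref{a:theta}. The rest is
Theorem~\ref{t:explicit}(ii).
\end{proof}

\section{Application to the forward-backward algorithm}\label{s:FB}

Let $\beta>0$ and $\gamma>0$. In this section,
\[
\boxed{\ A=\tfrac\beta2(\Id+N)\ \text{with $N$ nonexpansive, and
$B\colon X\rightrightarrows X$ is $m$-accretive.}\ }
\]
The assumption on $A$ is the definition of $\frac1\beta$-cocoercivity used in
\cite{GM}. The assumption on $B$ means that $\Id+\gamma B$ is surjective and that, for
$b_i\in Bz_i$, some $z^*\in j(z_1-z_2)$ satisfies $\pair{b_1-b_2}{z^*}\ge0$. Set
\[
T=(\Id+\gamma B)^{-1}(\Id-\gamma A),\qquad a=\gamma\beta/2.
\]
The fixed points of $T$ are the zeros of $A+B$. Since $\Id-\gamma A=(1-a)\Id-aN$, the
operator $T$ is nonexpansive in every space when $\gamma\le2/\beta$.

\begin{theorem}[long steps]\label{t:FB}
Suppose that $K<+\infty$ and that $2/\beta\le\gamma<2(1+1/K)/\beta$. Set
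\[
\alpha=\big(1-(a-1)K\big)^{-K}.
\]
Then $T$ is $\alpha$-conic. If $A+B$ has a zero and $0<\lambda<1/\alpha$, then every
orbit of $(1-\lambda)\Id+\lambda T$ converges weakly to a zero of $A+B$.
\end{theorem}
\begin{proof}
Fix two points of $X$, and let $x$, $y$, $z$ be the increments of $\Id$,
$\Id-\gamma A$, $T$ between them. Then $y=(1-a)x+ae$ with $\norm{e}\le\norm{x}$, and
$\pair{y-z}{jz}\ge0$ by accretivity. Since $\pair{x}{jz}=\varphi(x)+\varphi(z)-D(x,z)$,
\[
2\varphi(z)\le(1-a)\pair{x}{jz}+a\big(\varphi(x)+\varphi(z)\big)
=\varphi(x)+\varphi(z)+(a-1)D(x,z).
\]
Set $\kappa=(a-1)K\in\left[0,1\right[$ and $g(t)=D(x+t(z-x),x)$. By
Lemma~\ref{l:growth}(i), $\varphi(z)-\varphi(x)\le\kappa g(1)$, that is,
$\pair{z-x}{jx}\le-(1-\kappa)g(1)$. For $t=1/\alpha=(1-\kappa)^K$,
Lemma~\ref{l:growth}(ii) now gives
\[
\varphi\big(x+t(z-x)\big)-\varphi(x)=g(t)+t\pair{z-x}{jx}
\le t\big(t^{1/K}-(1-\kappa)\big)g(1)=0.
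\]
So $\Id+\frac1\alpha(T-\Id)$ is nonexpansive, and $T$ is $\alpha$-conic. The relaxed
operator is $\lambda\alpha$-averaged, and Fact~\ref{f:Reich} applies in view of
Lemma~\ref{l:growth}.
\end{proof}

For $K=1$ this is the range $\gamma<4/\beta$, with the constant $1/(2-a)$ given by \eqref{e:H}.

\begin{proposition}[tightness]\label{p:FB}
Let $\gamma>2/\beta$, and suppose that $T$ is conic for all $A$ and $B$ as above. Then
$K<+\infty$. If $X=L^p(\nu)$ with $1<p<+\infty$, then $\gamma\le2(1+1/K)/\beta$.
\end{proposition}
\begin{proof}
Let $u,v,u^*,v^*,\delta,\delta'$ be as in the proof of Lemma~\ref{l:converse}. Set
$N=-\pair{\cdot}{u^*}v$. Set $Bx=\ker v^*$ for $x\in\RR v$, and $Bx=\varnothing$
otherwise. Then $B$ is $m$-accretive and $(\Id+\gamma B)^{-1}=\pair{\cdot}{v^*}v$.
Hence $T0=0$ and $Tu=(1+(a-1)\delta')v$. Since $T$ is conic, $\pair{Tu}{u^*}\le1$,
which reads
\begin{equation}\label{e:FB}
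(a-1)(1-\delta)\delta'\le\delta.
\end{equation}
If $\delta\le\frac12$, then $\delta'\le2\delta/(a-1)$. Otherwise
$\delta'\le2\le4\delta$. Thus $K<+\infty$. In $L^p$, insert the pairs from
\eqref{e:eps} into \eqref{e:FB} and let $\varepsilon\downarrow0$. By
Theorem~\ref{t:Lp}(iii), this gives $(a-1)K\le1$.
\end{proof}

\begin{remark}
In $L^4$ the threshold is $(6-2\sqrt3)/\beta\approx2.54/\beta$, by
Example~\ref{x:L4}. Proposition~\ref{p:FB} concerns the conic property of $T$; it does
not assert that the relaxed iteration diverges beyond the threshold.
\end{remark}

\begin{remark}[shifting the identity]
As in \cite[Section~6]{GM}, the two operators need not be accretive individually. Let
$\mu\in\RR$ with $\gamma\mu<1$. The forward-backward operator of $(A+\mu\Id,B-\mu\Id)$
with step $\gamma$ equals that of $(A,B)$ with step $\gamma/(1-\gamma\mu)$, to which
Theorem~\ref{t:FB} can be applied.
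\end{remark}

\appendix

\section{}\label{a:moments}
\begin{proof}[Proof of Lemma~\ref{l:moments}]
Fix linearly independent $e_1,e_2\in X$ and set $F(a)=\norm{e_1+ae_2}$. This function
is convex, Lipschitz, bounded away from zero, and not affine. So $\mu=F''$ is a nonzero
positive measure. Since $F$ need not have higher derivatives, we average over chords
before expanding.

Let $a$ be a point of differentiability of $F$, let $h\ne0$ be small, and let
$\rho_{a,h}$ be a profile of
\[
u=\frac{e_1+ae_2}{F(a)},\qquad v=\frac{e_1+(a+h)e_2}{F(a+h)}.
\]
The function $x\mapsto\pair{e_1+xe_2}{u^*}$ is an affine minorant of $F$ that is exact
at $a$, so it is the tangent at $a$. Fix $t\ne0$ and set
\[
m=m(a,h)=t+(1-t)F(a+h)/F(a).
\]
Then $m=1+O(h)$ uniformly in $a$, and we may assume $m\ge\frac12$. We have
\[
F(a+h)\big(u+t(v-u)\big)=m\big(e_1+(a+th/m)e_2\big).
\]
Taylor's formula with integral remainder gives, with $y=(x-a)/(th)$,
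\[
F(a+h)\rho_{a,h}(t)=m\Big(F\big(a+\tfrac{th}{m}\big)-F(a)-F'(a)\tfrac{th}{m}\Big)
=|th|\int_{\{y>0\}}(1-my)_+\,d\mu(x).
\]
Let $\psi\ge0$ be $C^1$ with compact support. By Tonelli's theorem and the
substitution $a=x-thy$,
\begin{equation}\label{e:It}
I_t(h):=\int\psi(a)F(a+h)\rho_{a,h}(t)\,da
=t^2h^2\int\!\!\int_0^\infty\psi(x-thy)(1-my)_+\,dy\,d\mu(x),
\end{equation}
where now $m=m(x-thy,h)$. The integrand vanishes unless $y\le2$ and $x$ lies in a
fixed compact set. The hypothesis implies
\begin{equation}\label{e:sum}
\textstyle\sum_iw_iI_{t_i}(h)\le WI_1(h).
\end{equation}

(i): By \eqref{e:It}, $I_t(h)=\frac12t^2h^2\int\psi\,d\mu+O(|h|^3)$. Choose $\psi$ with
$\int\psi\,d\mu>0$ and let $h\to0$ in \eqref{e:sum}.

(ii): As $X$ is smooth, $F$ is $C^1$. Thus $m=m_0+o(h)$ uniformly on the region of
integration, where $m_0=1+(1-t)hF'(x)/F(x)$. Likewise
$\psi(x-thy)=\psi(x)-thy\psi'(x)+o(h)$. Since
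\[
\int_0^\infty(1-m_0y)_+\,dy=\frac1{2m_0},\qquad
\int_0^\infty y(1-m_0y)_+\,dy=\frac1{6m_0^2},
\]
the inner integral in \eqref{e:It} equals
\[
\frac{\psi(x)}2+h\Big((t-1)\frac{\psi(x)F'(x)}{2F(x)}-t\,\frac{\psi'(x)}6\Big)+o(h).
\]
Therefore
\[
I_t(h)-t^2I_1(h)=\tfrac16t^2(t-1)h^3\int\big(3\psi F'/F-\psi'\big)\,d\mu+o(h^3).
\]
By \eqref{e:sum}, $\sum_iw_i(I_{t_i}(h)-t_i^2I_1(h))\le0$ for small $h$ of either sign.
Because $\sum_iw_it_i^2(t_i-1)\ne0$, the last integral must vanish. With
$\psi=F^3\chi$ we get $\int\chi'F^3\,d\mu=0$ for every nonnegative, and hence every,
compactly supported $C^1$ function $\chi$. So $F^3\mu$ is a constant multiple of
Lebesgue measure, that is, $F''=C/F^3$. (This is the classical equation of central
conics.) In particular $F$ is $C^\infty$, and $(F^2)'''=2FF'''+6F'F''=0$. Thus $F^2$ is
a quadratic polynomial, and $\norm{\cdot}^2$ is a quadratic form on the span of $e_1$
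and $e_2$. The parallelogram law therefore holds in $X$.
\end{proof}

\section{}\label{a:glue}
\begin{proof}[Proof of Lemma~\ref{l:glue}]
Write $L_n=\pair{\cdot}{a_n^*}b_n$ with $\norm{a_n^*}\le1$ and $\norm{b_n}\le1$. Set
$r_n(x)=(1-\norm{x-p_n})_+$ and
\[
\psi_n(x)=\max\big\{-r_n(x),\min\{\pair{x-p_n}{a_n^*},r_n(x)\}\big\},\qquad
Nx=\sum_n\psi_n(x)b_n.
\]
Each $\psi_n$ is $1$-Lipschitz and vanishes outside the open unit ball around $p_n$.
These balls are disjoint. If $x$ and $y$ lie in the balls around $p_n$ and $p_k$ with
$n\ne k$, then $\norm{Nx-Ny}\le r_n(x)+r_k(y)\le\norm{x-y}$. In all other cases at
most one index contributes to $Nx-Ny$, and the same bound holds. Finally, for
$\norm{h}\le\frac12$ we have $|\pair{h}{a_n^*}|\le r_n(p_n+h)$, so $N(p_n+h)=L_nh$.
\end{proof}

\section{}\label{a:theta}
\begin{proof}[Proof of the bound in Proposition~\ref{p:theta}]
Inequality \eqref{e:K} passes to subspaces by the Hahn--Banach theorem, and to the dual
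of a reflexive space by symmetry. Spaces with $K<+\infty$ are reflexive, so it also
passes to quotients. We may thus assume that $X=[H,Y]_\eta$ with $\eta=1-\theta$.

We use three facts from \cite[Theorem~4.2.2, Lemma~4.2.3 and Corollary~4.5.2]{BL}.
First, $H\cap Y$ may be assumed dense in $H$ and in $Y$. Second, the finite sums of
scalar functions times vectors of $H\cap Y$ are dense in Calder\'on's space
$\mathcal F(H,Y)$ on the strip $0\le\re z\le1$. Third, since $H$ is reflexive,
$X^*=[H^*,Y^*]_\eta$ isometrically. By the maximum principle and density, each
$F\in\mathcal F(H,Y)$ and $G\in\mathcal F(H^*,Y^*)$ define a function $\pair{F}{G}$
that is continuous on the strip, holomorphic inside, and bounded by $\norm{F}\norm{G}$.
It is given by the pairing of $X$ at $\eta$, and by that of $H$ on $i\RR$.

Let $u_1,u_2\in S$ have complex norming functionals $u_1^*,u_2^*$; the real norming
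functionals are the real parts of these. Choose $F_k^n$ and $G_k^n$ of norm at most
$1+1/n$ with $F_k^n(\eta)=u_k$ and $G_k^n(\eta)=u_k^*$, and set
$f_{kl}^n=\pair{F_k^n}{G_l^n}$. Let $P$ be the harmonic measure of the strip at $\eta$.
Since $\int\re f_{kk}^n\,dP=1$ and $\re f_{kk}^n\le(1+1/n)^2$, we have
$\re f_{kk}^n\to1$ in $L^1(P)$. On $i\RR$, let $\widetilde G_k^n\in H$ be the Riesz
representative of $G_k^n$. There,
\[
\norm{F_k^n-\widetilde G_k^n}_H^2\le2(1+1/n)^2-2\re f_{kk}^n\to0\quad\text{in }L^1(P).
\]
Consequently $f_{12}^n-\overline{f_{21}^n}\to0$ in $L^2(P)$ on $i\RR$. Passing to
weak$^*$ limits of the boundary values along a subsequence, we obtain holomorphic
functions $f_{12}$ and $f_{21}$, bounded by $1$, with
$f_{kl}(\eta)=\pair{u_k}{u_l^*}$ and $f_{12}=\overline{f_{21}}$ almost everywhere on $i\RR$.

We now reflect across the Hilbertian side, an idea that also underlies the
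interpolation of a space with its antidual \cite{Wat}. By Morera's theorem, $f_{12}(z)$
for $\re z>0$ and $\overline{f_{21}(-\bar z)}$ for $\re z<0$ are restrictions of one
holomorphic function $f$ on $|\re z|<1$, and $|f|\le1$. The map $z\mapsto\tan(\pi z/4)$
takes this strip onto the unit disc and $\pm\eta$ to $\pm r$, where
$r=\tan(\pi\eta/4)$. Harnack's inequality for $1-\re f\ge0$ gives
\[
1-\re\pair{u_1}{u_2^*}=1-\re f(\eta)\le\Big(\frac{1+r}{1-r}\Big)^2\big(1-\re f(-\eta)\big)
=\cot^2\!\Big(\frac{\pi\theta}4\Big)\big(1-\re\pair{u_2}{u_1^*}\big).\qedhere
\]
\end{proof}

\end{document}
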